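# SHARP RATES FOR A VISCOSITY METHOD FOR FINITE FAMILIES OF VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olona and Narain proved strong convergence, without a rate, of a viscosity method for $N$ inverse strongly monotone variational inequalities and finitely many multi-valued type-one mappings. We determine the worst-case residual of this method after $n$ iterations, over all Hilbert spaces and normalized data, when the multi-valued mappings are nonexpansive, their weights are fixed, $N\ge2$ and $n\ge N^3$. No sequence of viscosity parameters gives an order better than $\sqrt{N/n}$. For the parameters $\gamma_n=\min\{1/2,a/n\}$ and contractions with constant $\theta$, this order is attained exactly when $b=a(1-\theta)>1/2$. For $b<1/2$ the exact order is larger by the factor $(Nn)^{1/4-b/2}$. For $b=1/2$ it is larger by the factor $(\log n)^{1/2+(\arcsin\theta)/\pi}$. We also give an application to convex minimization.

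*2020 Mathematics Subject Classification:* 47H09, 47J20, 47J25, 65K15.

*Keywords:* Variational inequality, viscosity method, type-one mapping, worst-case rate, lower bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $CB(H)$ for the nonempty closed bounded subsets of $H$ and $\mathcal H$ for the Hausdorff metric. For $S:H\to CB(H)$, put $F(S)=\{x:x\in Sx\}$, and let $P_Sx$ be the set of points of $Sx$ nearest to $x$. We call $S$

(i) *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$ for all $x,y$;

(ii) *of type-one* if $\|u-v\|\le\mathcal H(Sx,Sy)$ whenever $u\in P_Sx$ and $v\in P_Sy$;

(iii) *demicontractive-type* if $F(S)\neq\emptyset$ and, for some $k\in(0,1)$, we have $\mathcal H^2(Sx,Sp)\le\|x-p\|^2+k\,d^2(x,Sx)$ for all $x\in H$ and $p\in F(S)$.

An operator $f:H\to H$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism) if $\langle fx-fy,x-y\rangle\ge\alpha\|fx-fy\|^2$ for all $x,y$. The solution set of its variational inequality is
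$$VI(C,f)=\{x\in C:\langle fx,y-x\rangle\ge0\text{ for all }y\in C\}.$$

In 2012, Censor, Gibali and Reich [4] obtained weak convergence to a common solution of several variational inequalities by iterating a product of projected steps. In 2022, Olona and Narain [13] combined such a product with the viscosity step of Halpern [8] and Moudafi [12]. With fixed positive weights $\beta_0,\dots,\beta_m$ of sum one, their method is
$$\begin{cases}w_n=\gamma_ng(x_n)+(1-\gamma_n)x_n,\\ u_n=\beta_0w_n+\sum_{i=1}^m\beta_iP_{S_i}w_n,\\ x_{n+1}=P_C(I-\lambda f_N)\circ\cdots\circ P_C(I-\lambda f_1)u_n.\end{cases}\tag{1.1}$$
Here $g$ is a contraction with constant $\theta$, each $f_j$ is $\alpha$-ism, and $0<\lambda<2\alpha$. Each $S_i$ is a type-one demicontractive-type mapping with $I-S_i$ demiclosed at zero. Their Theorem 3.1 gives strong convergence to a point of
$$\Omega=\bigcap_iF(S_i)\cap\bigcap_jVI(C,f_j)$$
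when $\Omega\ne\emptyset$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

We ask how far this theorem can be made quantitative. We measure the error by the largest individual residual,
$$r(x)=\max\Big\{\max_id(x,S_ix),\ \max_j\|x-P_C(x-\lambda f_jx)\|\Big\}.$$
For general demicontractive-type mappings, a simple example rules out a uniform rate (Remark 3.4). We therefore fix $\theta\in[0,1)$, $\lambda$, $\alpha$ and the weights, and call a problem *admissible* if:

- each $f_j$ is $\alpha$-ism and $g$ is $\theta$-Lipschitz;
- each $S_i$ is nonexpansive and of type-one, with $P_{S_i}x\neq\emptyset$ for all $x$;
- some $p\in\Omega$ satisfies $\|x_1-p\|\le1$ and $\|g(p)-p\|\le1$.

When $\Omega\ne\emptyset$, the last condition only fixes the scale. Given $N$ and $\{\gamma_n\}$, let $E_n$ be the supremum of $r(x_{n+1})$ over all admissible problems in all Hilbert spaces. The worst problem may depend on $n$. We are mainly concerned with
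$$\gamma_n=\min\{1/2,\ a/n\},\qquad a>0,\qquad b:=a(1-\theta).\tag{1.2}$$

The closest earlier result is that of Sabach and Shtern [15]. In 2017, they proved $\|x_n-Tx_n\|=O(1/n)$ for the viscosity iteration of one nonexpansive mapping $T$, with parameters corresponding to $b=2$. Lieder [10] found the exact bound for Halpern's iteration with the standard parameters, and Cheval and Leuştean [5] treated further Halpern-type schemes. Applied to (1.1), such estimates control the whole composition, and the usual passage to individual residuals costs a square root. This gives the order $n^{-1/2}$ for $b>1$, but only $n^{-b/2}$ for $b<1$.

Individual residuals have been studied for cyclic projections onto subspaces, without viscosity, by Evron et al. [7], Jeong et al. [9] and Reich and Zalas [14]. Recently, Barros et al. [2] obtained rates for Halpern's iteration with products of projections under Hölder error bounds. We assume no error bound.

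For $N\ge2$ and $n\ge N^3$ we prove the following.

(i) For every parameter sequence, $E_n$ is at least of order $\sqrt{N/n}$.

(ii) Under (1.2), we find the exact order of $E_n$ in both $N$ and $n$. The optimal order is reached precisely when $b>1/2$.

(iii) At $b=1/2$, the exact order is $\sqrt{N/n}\,(\log n)^{1/2+(\arcsin\theta)/\pi}$. Away from this value, a contraction has the same worst-case order as a constant anchor with parameters $(1-\theta)\gamma_n$. At this value it is strictly worse whenever $\theta>0$.

The examples behind these lower bounds have $C=H$, $S_i=I$ and linear $f_j$, so they lie within the class considered in [13].

Several ingredients are borrowed. Comparing the iteration with Browder's implicit path [3] goes back to [8]. The averaged shift, with its binomial orbits, is a standard slow example; see [6]. Turning a vector through a fixed angle in many steps, at a small loss of norm, is a device used in [7]. The function in Lemma 2.4 is modelled on the moving-average kernel of fractional Brownian motion [11].

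## 2. Preliminaries

Put
$$\eta=\frac{\lambda}{2\alpha}\in(0,1),\qquad\sigma=\frac{\arcsin\theta}{\pi}\in\Big[0,\frac12\Big),\qquad b_t=(1-\theta)\gamma_t,\qquad B=I-g.$$
The operator $B$ is $2$-Lipschitz and $(1-\theta)$-strongly monotone, and $I-\gamma_tB$ is $(1-b_t)$-Lipschitz.

The letters $c$ and $M$ denote positive constants that may change from line to line. They depend only on $\theta$, $\eta$, the weights and, under (1.2), on $a$. We write $X\lesssim Y$ for $X\le MY$, and $X\asymp Y$ when $X\lesssim Y\lesssim X$. Under (1.2), for $0<\kappa\le1$ and $1\le k\le t$,
$$\prod_{l=k+1}^{t}(1-\kappa\gamma_l)\asymp(k/t)^{\kappa a},\qquad0\le\gamma_t-\gamma_{t+1}\lesssim t^{-2}.\tag{2.1}$$

In an admissible problem, $Q_i=P_{S_i}$ is single-valued and nonexpansive. Set
$$T_j=P_C(I-\lambda f_j),\qquad\Phi_0=\beta_0I+\sum_{i=1}^m\beta_iQ_i,\qquad\Phi_j=T_j\Phi_{j-1},\qquad\Phi=\Phi_N.$$
Then (1.1) reads $x_{n+1}=\Phi(x_n-\gamma_nBx_n)$. Define $v:H\to H^{m+N}$ by
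$$v(w)=\Big(\big(\sqrt{\beta_0\beta_i}\,(w-Q_iw)\big)_{i=1}^m,\ \big(\sqrt{1-\eta}\,(\Phi_{j-1}w-\Phi_jw)\big)_{j=1}^N\Big).$$
For $p\in\Omega$ we have $\Phi p=p$ and $v(p)=0$.

**Lemma 2.1.** *For an admissible problem and all $w,w'\in H$,*
$$\|\Phi w-\Phi w'\|^2+\|v(w)-v(w')\|^2\le\|w-w'\|^2,\tag{2.2}$$
$$\|(w-\Phi w)-(w'-\Phi w')\|\lesssim\sqrt N\,\|v(w)-v(w')\|,\tag{2.3}$$
$$r(\Phi w)\lesssim\sqrt N\,\|v(w)\|.\tag{2.4}$$

*Proof.* The identity for the squared norm of a convex combination gives
$$\|\Phi_0w-\Phi_0w'\|^2\le\|w-w'\|^2-\sum_i\beta_0\beta_i\|(I-Q_i)w-(I-Q_i)w'\|^2.$$
Now apply $T_j$ to two points. Let $e$ and $e'$ be the differences of their displacements under $I-\lambda f_j$ and then under $P_C$. Since $f_j$ is $\alpha$-ism and $P_C$ is firmly nonexpansive, the squared distance decreases by at least
$$\frac{1-\eta}{\eta}\|e\|^2+\|e'\|^2\ge(1-\eta)\|e+e'\|^2.$$
Summation proves (2.2).

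The Cauchy–Schwarz inequality gives (2.3). It also shows that $w,\Phi_0w,\dots,\Phi_Nw$ lie within $M\sqrt N\|v(w)\|$ of one another. The maps $I-Q_i$ and $I-T_j$ are $2$-Lipschitz, and their values at $w$ and $\Phi_{j-1}w$, respectively, have norm at most $M\|v(w)\|$. This proves (2.4). □

**Lemma 2.2.** (Kirszbraun–Valentine [16]) *A $\theta$-Lipschitz mapping from a subset of $H$ into $H$ extends to a $\theta$-Lipschitz mapping on $H$.*

The exponent $\sigma$ enters the upper bound through the next lemma.

**Lemma 2.3.** *Let $g$ be $\theta$-Lipschitz, $L\ge1$ and $p,\zeta_0,\dots,\zeta_L\in H$. Suppose that $\|g(p)-p\|\le K$, $\|\zeta_j-p\|\le K$ for all $j$, and*
$$\langle B\zeta_j,\zeta_l-\zeta_j\rangle\ge-K^22^{-j}\qquad(0\le j<l\le L).$$
*Then $\sum_{j=0}^{L-1}|\langle B\zeta_j,\zeta_{j+1}-\zeta_j\rangle|\lesssim K^2L^{2\sigma}$.*

*Proof.* Translate so that $p=0$. Put $\zeta_j=0$ for the remaining $j\in\mathbb Z$, and let $u_j=g(\zeta_j)-g(0)$. Set $\nu=1-2\sigma$, so that $\cos(\pi\nu/2)=\theta$. The binomial series gives
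$$(1-z)^\nu=\sum_{k\ge1}c_k(1-z^k)\quad(|z|\le1),\qquad c_k\ge0,\quad c_1=\nu,\quad\sum_kc_k=1.$$
Moreover $c_k\lesssim k^{-1-\nu}$, and $c_k=0$ for $k\ge2$ if $\nu=1$. In either case,
$$\sum_kc_k\min\{k,L+1\}\lesssim L^{2\sigma}.\tag{2.5}$$

Use the same series with exponent $\nu/2$ at $z=\cos\omega$. Each function $1-\cos^l\omega$ is a convex combination of the functions $1-\cos k\omega$, $k\ge0$. Hence
$$|1-e^{\mathrm i\omega}|^\nu=\sum_{k\ge1}c_k'|1-e^{\mathrm ik\omega}|^2\qquad\text{with }c_k'\ge0.$$
Let $\hat\zeta(\omega)=\sum_j\zeta_je^{-\mathrm ij\omega}$, taken in the complexification of $H$. By Parseval's identity,
$$[\zeta]^2:=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{\mathrm i\omega}|^\nu\|\hat\zeta\|^2\,d\omega=\sum_kc_k'\sum_j\|\zeta_{j+k}-\zeta_j\|^2.$$
The last expression shows that $[u]\le\theta[\zeta]$. Also $|\arg(1-e^{\mathrm i\omega})|\le\pi/2$, so $\operatorname{Re}(1-e^{\mathrm i\omega})^\nu\ge\theta|1-e^{\mathrm i\omega}|^\nu$. Therefore
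$$\sum_kc_k\sum_j\langle\zeta_j-u_j,\zeta_j-\zeta_{j+k}\rangle\ge\theta[\zeta]^2-[u][\zeta]\ge0.$$
Since $\sum_j(\zeta_j-\zeta_{j+k})=0$, we may replace $u_j$ by $g(\zeta_j)$. Thus
$$\sum_kc_k\sum_j\langle B\zeta_j,\zeta_{j+k}-\zeta_j\rangle\le0.$$

Pairs $(j,j+k)$ with both indices outside $[0,L]$ contribute zero. For each $k$, at most $2\min\{k,L+1\}$ pairs have exactly one index in $[0,L]$, and each contributes $O(K^2)$. By (2.5),
$$\sum_kc_k\sum_{0\le j\le L-k}\big(\langle B\zeta_j,\zeta_{j+k}-\zeta_j\rangle+K^22^{-j}\big)\lesssim K^2L^{2\sigma}.$$
Every term is nonnegative. Keeping only $k=1$ proves the lemma. □

The next two lemmas produce the same exponent in the lower bound. For $0<\theta<1$, put
$$\kappa=\sqrt{1-\theta^2}=\cos\pi\sigma,\qquad\chi(s)=\frac{\sin\pi\sigma}{\pi}\int_0^1e^{-s\tau}\tau^{\sigma-1}(1-\tau)^{-\sigma}\,d\tau\quad(s\ge0).$$
The function $\chi$ decreases from $1$ to $0$ and satisfies $|\chi'|\le1$ and $\chi(s)\lesssim s^{-\sigma}$. By Euler's beta integral, its Laplace transform is $z^{\sigma-1}(1+z)^{-\sigma}$.

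**Lemma 2.4.** *Let $0<\theta<1$. Put $X(s)=\chi(s)$ for $s>0$, $X(s)=0$ for $s\le0$, and $G(s)=X(s)+\kappa X(-s)$. Then, in $L^2(\mathbb R)$,*
$$\theta^2\|X-X(\cdot-h)\|^2-\|G-G(\cdot-h)\|^2\gtrsim\min\{h,1\}\qquad(h>0).$$

*Proof.* Both differences are bounded and integrable, because $X$ has bounded variation. Let $A(\omega)=(\mathrm i\omega)^{\sigma-1}(1+\mathrm i\omega)^{-\sigma}$. Passing to the imaginary axis in the Laplace transform shows that their Fourier transforms are $(1-e^{-\mathrm i\omega h})A$ and $(1-e^{-\mathrm i\omega h})(A+\kappa\bar A)$.

For $\omega>0$ we have $\arg A=-\pi/2+\sigma\operatorname{arccot}\omega$. Hence
$$\theta^2|A|^2-|A+\kappa\bar A|^2=2\kappa|A|^2\big(\cos(2\sigma\operatorname{arccot}|\omega|)-\cos\pi\sigma\big).$$
This is nonnegative, and it is at least $c\omega^{-2}$ for $|\omega|\ge1$. By Plancherel's theorem, the left side in the lemma is at least
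$$c\int_1^\infty(1-\cos\omega h)\,\omega^{-2}\,d\omega\gtrsim\min\{h,1\}.\qquad\square$$

**Lemma 2.5.** *Let $0<\theta<1$, assume (1.2), and let $n\ge3$ and $L=\log n$. There are a linear nonexpansive operator $R$ on $H_1=L^2(0,\infty)$ and vectors $\xi_t,\Gamma_t\in H_1$ such that $\|\xi_1\|+\|\Gamma_1\|\lesssim L^{1/2-\sigma}$,*
$$\xi_{t+1}=\big((1-\eta)I+\eta R\big)\big((1-\gamma_t)\xi_t+\gamma_t\Gamma_t\big)\qquad(t\ge1),\tag{2.6}$$
*and*
$$\theta^2\|\xi_l-\xi_t\|^2-\|\Gamma_l-\Gamma_t\|^2\gtrsim\min\{1,\log^2(l/t)\}\qquad(1\le t<l\le n).\tag{2.7}$$

*Proof.* Let $\mu(s)=\eta e^{-s}\mathbf 1_{\{s\le L+1\}}$, and let $R$ be multiplication by $1-\mu/\eta$. For a large $\Lambda$, to be fixed independently of $n$, put
$$Y_t(s)=\chi\big(|s-\log t|/\Lambda\big),\qquad X_t=Y_t\mathbf 1_{\{s>\log t\}},\qquad\gamma_t'=\kappa\gamma_t.$$
Define functions with values in $[0,1]$ by
$$\xi_1=Y_1,\qquad\xi_{t+1}=(1-\mu)\big((1-\gamma_t')\xi_t+\gamma_t'Y_t\big),\qquad\Gamma_t=(1-\kappa)\xi_t+\kappa Y_t.$$
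They satisfy (2.6) pointwise. Subtracting $Y_1\mathbf 1_{\{s>L+1\}}$ from every $\xi_t$ and $\Gamma_t$ puts them in $H_1$ and affects neither (2.6) nor (2.7). After this subtraction, $\xi_1=\Gamma_1=Y_1\mathbf 1_{\{s\le L+1\}}$, whose squared norm is $O(L^{1-2\sigma})$ for fixed $\Lambda$.

It remains to prove (2.7) for the functions before subtraction. The constants below do not depend on $\Lambda$. Write $h=\log(l/t)$.

*Large $h$.* For $2\le t\le n$, the recursion gives
$$\xi_t=\sum_{j<t}\pi_{j,t}(1-\mu)^{t-j}Y_j.$$
The weights $\pi_{j,t}$ are nonnegative and have sum one, and (2.1) gives $\pi_{j,t}\lesssim j^{-1}(j/t)^{\kappa a}$. Thus
$$\sum_{j<t}\pi_{j,t}\Big(\log\frac tj+\log\frac t{t-j}\Big)\lesssim1.\tag{2.8}$$
Since $\chi(|\cdot|)$ has total variation $2$, we have $\|Y_j-Y_t\|_{L^1}\le2\log(t/j)$. For $1\le i\le n$, the inequalities $1-i\mu\le(1-\mu)^i\le e^{-i\mu}$ give
$$\big\|(1-\mu)^i-\mathbf 1_{\{s>\log i\}}\big\|_{L^1}\lesssim1.$$
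With (2.8), these bounds show that $\|\xi_t-X_t\|_{L^1}\lesssim1$. This also holds for $t=1$.

The functions $X_t$ and $(1-\kappa)X_t+\kappa Y_t$ are $X$ and $G$ evaluated at $(s-\log t)/\Lambda$. Restricting from $\mathbb R$ to $(0,\infty)$ preserves the first norm in Lemma 2.4 and can only reduce the second. All the functions take values in $[0,1]$, so replacing $X_t$ by $\xi_t$ changes the squared norms by $O(1)$. Hence the left side of (2.7) is at least $c\min\{h,\Lambda\}-M$. Fix $K\ge1$ so that this is at least $1$ whenever $h,\Lambda\ge K$.

*Small $h$.* Let $h\le K$, $s\in[\log t,\log t+1]$ and $t\le i<l$. We evaluate all functions at $s$. Then $\mu\asymp1/i$ and $\mu\le\eta$.

Let $\xi_j^0$ solve the same recursion with every $Y_j$ replaced by $1$. Put $o_j=1-\xi_j^0$ and $D_j=\xi_j^0-\xi_{j+1}^0$. Then $o_1=0$, $D_1=\mu$, and
$$o_{j+1}=\mu+(1-\mu)(1-\gamma_j')o_j,\qquad D_{j+1}=(1-\mu)\big[(1-\gamma_j')D_j+(\gamma_j'-\gamma_{j+1}')o_{j+1}\big].$$
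All these numbers are nonnegative. The product of $(1-\mu)(1-\gamma_j')$ over $i/4\le j\le i$ is at least $c$. If $i\ge8+4a$, the first recursion therefore gives $o_j\gtrsim1$ for $i/2\le j\le i$, and the second gives
$$D_i\gtrsim\gamma_{\lceil i/2\rceil}-\gamma_i\gtrsim1/i.$$
For smaller $i$ we have $D_i\gtrsim D_1\gtrsim1/i$.

For $j\le i$ we have $|Y_j-1|\le(K+1+\log(i/j))/\Lambda$. By (2.8), $|\xi_i-\xi_i^0|\lesssim1/\Lambda$. Consequently
$$\xi_i-\xi_{i+1}=\mu\xi_i-(1-\mu)\gamma_i'(Y_i-\xi_i)=D_i+O\big(1/(i\Lambda)\big)\gtrsim1/i$$
when $\Lambda$ is large. Summing over $i$ and integrating over $s$ gives $\|\xi_l-\xi_t\|\gtrsim h$.

On the other hand, $\int_0^\infty(\chi')^2\le1$, so $\|Y_l-Y_t\|\le h\sqrt{2/\Lambda}$. Since $1-\kappa<\theta$, we may choose $\theta'\in(1-\kappa,\theta)$. For a sufficiently large fixed $\Lambda\ge K$,
$$\|\Gamma_l-\Gamma_t\|\le(1-\kappa)\|\xi_l-\xi_t\|+\|Y_l-Y_t\|\le\theta'\|\xi_l-\xi_t\|.$$
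The left side of (2.7) is then at least $ch^2$. □

## 3. Main Results

**Theorem 3.1.** *Fix $\theta\in[0,1)$, $\lambda\in(0,2\alpha)$ and positive weights $\beta_0,\dots,\beta_m$ of sum one. Let $N\ge2$ and $n\ge N^3$, and let $E_n$ be the worst-case residual of (1.1) over admissible problems.*

(i) *For every sequence $\{\gamma_t\}\subset(0,1)$ and every integer $k$ with $3\sqrt{n/N}\le k\le n$,*
$$E_n\gtrsim\sqrt{\frac Nk}\prod_{t=k+1}^n\big(1-(1-\theta)\gamma_t\big).\tag{3.1}$$
*In particular, $E_n\gtrsim\sqrt{N/n}$. The constant does not depend on $\{\gamma_t\}$.*

(ii) *If $\gamma_t=\min\{1/2,a/t\}$ with $a>0$, and $b=a(1-\theta)$, then*
$$E_n\asymp\sqrt{\frac Nn}\times\begin{cases}(Nn)^{\frac14-\frac b2},&b<1/2,\\[2pt](\log n)^{\frac12+\frac{\arcsin\theta}{\pi}},&b=1/2,\\[2pt]1,&b>1/2.\end{cases}$$

*Proof.* Steps 1–3 give the lower bounds, and Steps 4–6 give the upper bounds.

**Step 1. The operators.** Regard $H_0=\ell^2(\mathbb Z;\mathbb C)$ as a real Hilbert space, and take $C=H_0$ and $S_i=I$. If $R_j$ is real-linear and nonexpansive, then $f_j=(I-R_j)/(2\alpha)$ is $\alpha$-ism and $T_j=(1-\eta)I+\eta R_j$. For such operators $0\in\Omega$.

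Let $q=\max\{1,\lfloor N/4\rfloor\}$, so that $N/7\le q\le N$, and let $W=\{1,\dots,q^2\}$. Take $R_1,\dots,R_q$ to be the right shift $J$.

If $N\ge4$, put $\mu=1-\eta+\eta e^{\mathrm i/q}$. The next $2q+1$ operators $R_j$ change only the coordinates in $W$:

- the first $q$ multiply them by $e^{\mathrm i/q}$;
- the next reflects each of them in the line $\mathbb R\mu^q$;
- the last $q$ multiply them by $e^{-\mathrm i/q}$.

If $N\in\{2,3\}$, let $R_2$ instead replace the single coordinate in $W$ by zero. In both cases, all remaining $R_j$ equal $I$.

On real sequences we obtain $\Phi=DV$. Here $V=((1-\eta)I+\eta J)^q$, and $D$ multiplies the coordinates in $W$ by a number $\delta\in(0,1]$. For $N\ge4$, the reflection fixes the vector that reaches it, so $\delta=|\mu|^{2q}\ge1-1/(4q)$. For $N\le3$ we have $\delta=1-\eta$. In both cases $\delta^q\gtrsim1$.

For a real sequence $y$, the residual of the reflection step is $2\eta\sin(q\arg\mu)\|y\mathbf 1_W\|$, and $\eta/2\le q\arg\mu\le1$. For $N\le3$, the residual of $T_2$ is $\eta\|y\mathbf 1_W\|$. Hence
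$$r(y)\gtrsim\|y\mathbf 1_W\|\ge q\min_{s\in W}|y(s)|.\tag{3.2}$$

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-4,4]$ and vanishes outside $[-5,5]$. For real $k\ge1$, set
$$h_k(s)=\frac1{\sqrt{qk}}\,\varphi\Big(\frac{s+\eta qn}{qk}\Big)\qquad(s\in\mathbb Z).$$
Then $\|h_k\|\lesssim1$. We claim that
$$(\Phi^{n+1-l}h_k)(s)\gtrsim\frac1{\sqrt{qk}}\qquad\big(s\in W,\ \ 1\le l\le k,\ \ \sqrt{n/q}\le k\le n\big).\tag{3.3}$$

To see this, let $Z_0=0,Z_1,\dots$ be a random walk with binomial increments of parameters $q$ and $\eta$. With $t=n+1-l$,
$$(\Phi^th_k)(s)=\mathbb E\big[\delta^{\#\{0\le i<t\,:\,s-Z_i\in W\}}\,h_k(s-Z_t)\big].$$
Let $K=\lceil16q/\eta\rceil$. By Chebyshev's inequality, each of the events $Z_K\ge q^2$ and $|Z_t-\eta qt|\le2\sqrt{qn}$ has probability at least $3/4$. On the first event the exponent of $\delta$ is at most $K$, and $\delta^K\gtrsim1$. On the second,
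$$|s-Z_t+\eta qn|\le q^2+2\sqrt{qn}+qk\le4qk,$$
because $k\ge\sqrt{n/q}\ge q$. This proves (3.3).

**Step 2. Proof of (i).** Given nonnegative sequences $\psi_t\in H_0$, define
$$y_1=\psi_1,\qquad y_{t+1}=\Phi\big((1-b_t)y_t+b_t\psi_t\big).\tag{3.4}$$
This is an orbit of (1.1) whenever $g(y_t)=\theta y_t+(1-\theta)\psi_t$. Solving the recursion gives
$$y_{n+1}=\sum_{l=1}^np_l\,\Phi^{n+1-l}\psi_l,\qquad p_1+\dots+p_k=\prod_{t=k+1}^n(1-b_t),\tag{3.5}$$
and every summand is nonnegative.

Take $\psi_t=h_k$ for all $t$ and $g(x)=\theta x+(1-\theta)h_k$. After rescaling by a constant, the problem is admissible. Now (3.2), (3.3) and (3.5) prove (3.1). By (2.1), the choices $k=n$ and $k=\lceil3\sqrt{n/N}\rceil$ give the lower bounds in (ii) for $b>1/2$ and $b<1/2$, respectively.

**Step 3. The lower bound for $b=1/2$.** Put $L=\log n$. By (i), we may assume that $n$ exceeds any fixed constant.

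Suppose first that $\theta=0$. Take $g\equiv x_1=L^{-1/2}\sum_kh_k$, where $k$ runs over the powers of two in $[\sqrt n,n]$. Since $\langle h_k,h_l\rangle\lesssim\sqrt{k/l}$ for $k\le l$, we have $\|x_1\|\lesssim1$. By (3.3) and (3.5), each $k$ contributes at least $c(Lqn)^{-1/2}$ to every coordinate of $x_{n+1}$ in $W$. Thus $r(x_{n+1})\gtrsim\sqrt{LN/n}$, as required.

Now let $\theta>0$. Put $n_1=n^{3/4}$, assume $5n_1<\eta n$, and use (3.4) with $\psi_t=h_{\min\{t,n_1\}}$. Every $\psi_t$ vanishes on $W$, and $\|y_t\|\lesssim1$. Since $p_l\asymp(ln)^{-1/2}$, estimate (3.3) with $k=l$ gives
$$y_{n+1}(s)\gtrsim\sum_{\sqrt n\le l\le n_1}\frac1{\sqrt{ln}\,\sqrt{ql}}\gtrsim\frac L{\sqrt{qn}}\qquad(s\in W).\tag{3.6}$$

Let $G_t=\theta y_t+(1-\theta)\psi_t$. We claim that
$$\|G_l-G_t\|^2\le\theta^2\|y_l-y_t\|^2+M\min\{1,\log^2(l/t)\}\qquad(t<l\le n).\tag{3.7}$$
This is immediate if $l>2t$ or $t\ge n_1$. Otherwise put $\Delta=\psi_l-\psi_t$. The formula for $h_k$ gives
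$$\|\partial_kh_k\|\lesssim\frac1k,\qquad\|(V^*-I)\partial_kh_k\|\le q\|(J^*-I)\partial_kh_k\|\lesssim\frac1{k^2}.$$
Since $D\Delta=\Delta$, integration in $k$ yields
$$\|\Delta\|\lesssim\frac{l-t}t,\qquad\|((DV)^*-I)\Delta\|\lesssim\frac{l-t}{t^2}.$$
Also $y_{i+1}-y_i=(DV-I)y_i+O(1/i)$ in norm. Summing over $t\le i<l$, we obtain $|\langle y_l-y_t,\Delta\rangle|\lesssim(l-t)^2/t^2$. Expanding $\|G_l-G_t\|^2$ now proves (3.7).

We absorb the last term of (3.7) by means of Lemma 2.5. Work in $H=C=H_0\oplus H_1$. Let $R_1$ act on $H_1$ as the operator $R$ of that lemma, and let the other $R_j$ act there as the identity. For a constant $A$, put
$$x_t=(y_t,A\xi_t)\quad(t\le n+1),\qquad g(x_t)=(G_t,A\Gamma_t)\quad(t\le n).$$
If $A$ is large enough, (2.7) and (3.7) show that $g$ is well defined and $\theta$-Lipschitz on $\{x_1,\dots,x_n\}$. Extend it to $H$ by Lemma 2.2.

By (2.6) and (3.4), the points $x_t$ form an orbit of (1.1). By (3.2) and (3.6), $r(x_{n+1})\gtrsim L\sqrt{N/n}$. Finally,
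$$\|x_1\|+\|g(0)\|\le2\|x_1\|+\|g(x_1)\|\lesssim L^{1/2-\sigma}.$$
Rescaling by $cL^{\sigma-1/2}$ makes the problem admissible and gives $E_n\gtrsim L^{1/2+\sigma}\sqrt{N/n}$.

**Step 4. Comparison of orbits, and the upper bound for $b>1/2$.** Consider any admissible problem under (1.2). The closed ball $\mathbb B$ with centre $p$ and radius $1/(1-\theta)$ is invariant under $g$ and $\Phi$. Hence $\Psi_t=\Phi\circ(I-\gamma_tB)$ is a $(1-b_t)$-contraction of $\mathbb B$. Let $z_t$ be its fixed point.

An *orbit* now means a sequence in $\mathbb B$, starting at any time, with $y_{t+1}=\Psi_ty_t$. Put
$$d_t(y)=\|y_{t+1}-y_t\|,\qquad v_t(y)=v(y_t-\gamma_tBy_t).$$
By (2.4), $r(x_{n+1})\lesssim\sqrt N\|v_n(x)\|$, so it suffices to estimate $v_n(x)$. For two orbits $y,y'$, inequality (2.2) gives
$$\|y_{t+1}-y_{t+1}'\|^2+\|v_t(y)-v_t(y')\|^2\le(1-b_t)^2\|y_t-y_t'\|^2,\tag{3.8}$$
$$d_{t+1}(y)^2+\|v_{t+1}(y)-v_t(y)\|^2\le\big((1-b_{t+1})d_t(y)+Mt^{-2}\big)^2.\tag{3.9}$$
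Iterating and then summing (3.9), we get, for every $n$ at which $y$ is defined,
$$\sup_{t\ge n}d_t(y)\le d_n(y)+\frac Mn,\qquad\sum_{t\ge n}\|v_{t+1}(y)-v_t(y)\|^2\lesssim\Big(d_n(y)+\frac1n\Big)^2.\tag{3.10}$$

For any integer $k\ge1$, (3.8) provides $t\in[n,n+k)$ with $\|v_t(y)-v_t(y')\|\le k^{-1/2}\|y_n-y_n'\|$. We return from $t$ to $n$ using (3.10) and the Cauchy–Schwarz inequality:
$$\|v_n(y)-v_n(y')\|\lesssim\frac{\|y_n-y_n'\|}{\sqrt k}+\sqrt k\Big(d_n(y)+d_n(y')+\frac1n\Big).\tag{3.11}$$

Let $y^k$ be the orbit that starts from $z_k$ at time $k$, so that $d_k(y^k)=0$. Put $b'=\min\{b,3/4\}$. For $t\ge k$ and any two orbits defined at time $k$, (2.1), (3.8) and (3.9) give
$$\|y_t-y_t'\|\lesssim(k/t)^{b'},\qquad d_t(y^k)\lesssim k^{-1}(k/t)^{b'},\qquad d_t(x)\lesssim t^{-b'}.\tag{3.12}$$

Let $k_1$ be the largest power of two not exceeding $n$. Applying (2.2) with $w'=p$ gives
$$\|v_n(y^{k_1})\|^2\lesssim d_n(y^{k_1})+1/n\lesssim1/n.$$
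For a power of two $k_0\le n$, apply (3.11) along the chain $x,y^{k_0},y^{2k_0},\dots,y^{k_1}$. With sums taken over powers of two, we obtain
$$\begin{aligned}\|v_n(x)\|\lesssim{}&\frac1{\sqrt n}+\frac{\|x_n-y_n^{k_0}\|}{\sqrt{k_0}}+\sqrt{k_0}\,d_n(x)\\&+\sum_{k_0\le k<k_1}\frac{\|y_n^k-y_n^{2k}\|}{\sqrt k}+\sum_{k_0\le k\le k_1}\sqrt k\,d_n(y^k).\end{aligned}\tag{3.13}$$
By (3.12), each summand is $O(k^{b'-1/2}n^{-b'})$. If $b>1/2$, the choice $k_0=1$ gives $\|v_n(x)\|\lesssim n^{-1/2}$, which is the required bound.

**Step 5. The upper bound for $b<1/2$.** Write $d_t=d_t(x)$ and $v_t=v_t(x)$. We first prove
$$d_l\lesssim\tau_l:=(N/l)^{(1-b)/2}\,l^{-b}\qquad(l\ge1).\tag{3.14}$$
Note that $\tau_l\ge1/l$ and $\tau_l^2\le4\tau_{2l}^2$.

Let $1\le k\le l\le t<2l$. Comparing $x$ with $y^k$ through (3.12) gives $\|x_{t+k}-x_t\|\lesssim(k/l)^b$. Also $x_{i+1}-x_i=(\Phi-I)w_i+O(1/i)$. Use (2.3) to compare the increment at time $t$ with the mean of the increments at times $t,\dots,t+k-1$. Since $1/l\le k^{-1}(k/l)^b$, this gives
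$$d_t^2\lesssim k^{-2}(k/l)^{2b}+Nk\sum_{i=t}^{t+k-1}\|v_{i+1}-v_i\|^2.$$
Average over $l\le t<2l$ and use both parts of (3.10):
$$d_{2l}^2\le M_1\Big[k^{-2}(k/l)^{2b}+\frac{Nk^2}{l}\big(d_l^2+l^{-2}\big)\Big].$$

Fix $\epsilon\in(0,1)$ with $M_1\epsilon^2\le1/8$. If $\epsilon\sqrt{l/N}\ge1$, take $k=\lfloor\epsilon\sqrt{l/N}\rfloor$ to get
$$\frac{d_{2l}^2}{\tau_{2l}^2}\le M+\frac12\,\frac{d_l^2}{\tau_l^2}.$$
If $\epsilon\sqrt{l/N}<1$, then (3.12) already gives $d_{2l}\lesssim l^{-b}\lesssim\tau_{2l}$. Since $d_1\lesssim\tau_1$, induction proves (3.14) for powers of two. The first part of (3.10) extends it to all $l$.

Choose $k_0\asymp\sqrt{n/N}$ in (3.13). Then (3.14) says that $d_n\lesssim k_0^{b-1}n^{-b}$. Summing the geometric series gives
$$\|v_n\|\lesssim k_0^{b-1/2}n^{-b}\asymp n^{-1/2}(Nn)^{1/4-b/2}.$$

**Step 6. The upper bound for $b=1/2$.** Here (3.12) and (3.13) alone would lose a full factor $\log n$. We sharpen (3.12) using Lemma 2.3.

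Let $2a\le t<l$ and $y,y'\in\mathbb B$. Expand the squared norm of
$$(I-\gamma_lB)y'-(I-\gamma_lB)y+(\gamma_t-\gamma_l)By.$$
Since $\Phi$ is nonexpansive, we obtain
$$\begin{aligned}\|\Psi_ly'-\Psi_ty\|^2\le{}&(1-b_l)^2\|y'-y\|^2\\&+2(\gamma_t-\gamma_l)\big[\langle By,y'-y\rangle+M\gamma_l\|y'-y\|+M(\gamma_t-\gamma_l)\big].\end{aligned}\tag{3.15}$$
Take $y'=z_l$ and $y=z_t$. The triangle inequality in the same decomposition gives $\gamma_l\|z_l-z_t\|\lesssim\gamma_t-\gamma_l$. Hence (3.15) implies
$$\langle Bz_t,z_l-z_t\rangle\ge\frac{(1-\theta)t}{2(l-t)}\|z_l-z_t\|^2-M(\gamma_t-\gamma_l).\tag{3.16}$$

Let $k_0=2^{i_0}$ be the least power of two with $k_0\ge2a$. We may assume $n\ge k_0$, since $\|v_n(x)\|\lesssim1$. For $i,j\ge i_0$, put
$$\zeta_i=z_{2^i},\qquad e_i=|\langle B\zeta_i,\zeta_{i+1}-\zeta_i\rangle|+2^{-i},\qquad\varepsilon_j^2=\sum_{i\ge j}2^{(j-i)/2}e_i.$$
By (3.16), Lemma 2.3 applies to $\zeta_{i_0},\zeta_{i_0+1},\dots$. Since also $e_i\lesssim1$, with $L=\lfloor\log_2n\rfloor$ we get
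$$\sum_{j=i_0}^L\varepsilon_j^2\lesssim1+\sum_{i=i_0}^Le_i\lesssim L^{2\sigma}.\tag{3.17}$$

*The length of the implicit path.* Let $\ell_i=\sum_{2^i\le t<2^{i+1}}\|z_{t+1}-z_t\|$. We show that $\ell_i^2\lesssim e_i$. First, (3.16) gives $\|\zeta_{i+1}-\zeta_i\|^2\lesssim e_i$. For $z=z_t$ with $2^i<t<2^{i+1}$, write
$$\begin{aligned}\langle B\zeta_i,\zeta_{i+1}-\zeta_i\rangle={}&\langle B\zeta_i,z-\zeta_i\rangle+\langle Bz,\zeta_{i+1}-z\rangle\\&+\langle B\zeta_i-Bz,\zeta_i-z\rangle+\langle B\zeta_i-Bz,\zeta_{i+1}-\zeta_i\rangle.\end{aligned}$$
The first two terms on the right are at least $-M2^{-i}$. The third is at least $(1-\theta)\|z-\zeta_i\|^2$, and the fourth is at least $-M\sqrt{e_i}\,\|z-\zeta_i\|$. Thus $\|z-\zeta_i\|\lesssim\sqrt{e_i}$. Now sum (3.16), with $l=t+1$, over the block, and replace $Bz_t$ by $B\zeta_i$:
$$\ell_i^2\le\sum_{2^i\le t<2^{i+1}}t\|z_{t+1}-z_t\|^2\lesssim e_i+\sqrt{e_i}\,\ell_i.$$
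This proves $\ell_i^2\lesssim e_i$.

*The restarted orbits.* Fix $k=2^j\in[k_0,n]$. Write $y=y^k$, $d_t=d_t(y)$ and $\rho_t=\varepsilon_j(t/k)^{1/4}$ for $t\ge k$. Then $\rho_t^2\ge1/t$, and $e_i\le2^{(i-j)/2}\varepsilon_j^2$ for $i\ge j$. Since
$$\|y_{t+1}-z_{t+1}\|\le\|y_t-z_t\|+\|z_{t+1}-z_t\|,$$
the distance $\|y_t-z_t\|$ is at most the length of the path $z_k,\dots,z_t$. In particular, if $2k\le n$, then (3.8) gives
$$\|y_n^k-y_n^{2k}\|\lesssim\ell_j\sqrt{k/n}\lesssim\varepsilon_j\sqrt{k/n}.\tag{3.18}$$

Given $t\ge k$, let $l$ be the power of two in $[2t,4t)$. Summing over the blocks with $k\le2^i<l$, we obtain
$$\|y_t-z_k\|+\|z_l-z_k\|\lesssim\rho_t,\qquad\langle Bz_k,z_l-z_k\rangle\le\sum_i\big(e_i+2\|\zeta_i-\zeta_j\|\ell_i\big)\lesssim\rho_t^2.$$
Apply (3.15) to $z_l$ and $y_t$. Since $\gamma_t-\gamma_l\asymp1/t$ and $\|z_l-y_t\|^2-\|z_l-y_{t+1}\|^2\le2d_t\|z_l-y_t\|$, we find
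$$\langle By_t,y_t-z_l\rangle\lesssim td_t\rho_t+1/t.$$
Together with $\|Bz_k-By_t\|\lesssim\rho_t$, these estimates give the one-sided bound
$$s_t:=\langle Bz_k,y_t-z_k\rangle\le M(td_t\rho_t+\rho_t^2).\tag{3.19}$$

Next apply (3.15) to $y_{t+1}$ and $y_t$, with $l=t+1$. Since $b_{t+1}=1/(2t+2)$, we have $(t+2)(1-b_{t+1})^2\le t+1$. Replacing $By_t$ by $Bz_k$ gives
$$(t+2)d_{t+1}^2\le(t+1)d_t^2+c_t(s_{t+1}-s_t)+M\Big(\frac{\rho_td_t}t+\frac1{t^3}\Big),\qquad c_t=\frac{2a(t+2)}{t(t+1)}.$$
Here $d_k=s_k=0$ and $0\le c_t-c_{t+1}\lesssim t^{-2}$. Summation by parts therefore gives the $s_t$ with $t>k$ nonnegative coefficients, so (3.19) applies. For $k\le T\le n$, we obtain
$$Td_T^2\lesssim d_T\rho_T+\frac{\rho_T^2}T+\sum_{t=k}^T\Big(\frac{d_t\rho_t}t+\frac{\rho_t^2}{t^2}\Big).$$
Let $Y=\max_{k\le t\le n}\sqrt{kt}\,d_t$. Then
$$kd_t\rho_t\le Y\varepsilon_j(k/t)^{1/4},\qquad k\rho_t^2/t=\varepsilon_j^2(k/t)^{1/2}.$$
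Multiplying the preceding estimate by $k$ and maximizing over $T$ gives $Y^2\lesssim Y\varepsilon_j+\varepsilon_j^2$. Hence
$$d_n(y^k)\lesssim\varepsilon_j/\sqrt{kn}.\tag{3.20}$$

Finally, insert (3.18) and (3.20) into (3.13). The terms involving $x$ are $O(n^{-1/2})$ by (3.12), because $k_0$ is a constant. By the Cauchy–Schwarz inequality and (3.17),
$$\|v_n(x)\|\lesssim n^{-1/2}\Big(1+\sum_{j=i_0}^L\varepsilon_j\Big)\lesssim n^{-1/2}L^{1/2+\sigma}.$$
This is the last of the required bounds. □

The case $\theta=0$ is the Halpern form of the method.

**Corollary 3.2.** *Let $N\ge2$, $n\ge N^3$ and $\gamma_t=\min\{1/2,a/t\}$. Over admissible problems with constant $g$, the worst-case residual of (1.1) has exact order*
$$N^{\frac34-\frac a2}n^{-\frac14-\frac a2}\ \ (a<1/2),\qquad\sqrt{\frac{N\log n}{n}}\ \ (a=1/2),\qquad\sqrt{\frac Nn}\ \ (a>1/2).$$

**Corollary 3.3.** *The sequence $\gamma_t=1/((t+2)\log(t+2))$ tends to zero and has divergent sum, as required in [13]. For this sequence, $E_n\gtrsim N^{3/4}n^{-1/4}$ whenever $N\ge2$ and $n\ge N^3$.*

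*Proof.* Take $k=\lceil3\sqrt{n/N}\rceil$ in (3.1). Since $k\ge n^{1/3}$, we have $\sum_{t=k+1}^n\gamma_t\le\log3$. As $\gamma_t\le1/2$, the product in (3.1) is at least $1/9$. □

**Remark 3.4.** The upper bounds do not extend to all demicontractive-type mappings. Let $\{\gamma_t\}$ be nonincreasing. Take $H=C=\mathbb R$, $f_j=0$, $g\equiv x_1=1$ and $S_ix=(1-\epsilon)x$ with $0<\epsilon<1$. By induction,
$$w_1>\dots>w_n>x_{n+1}\ge(1-\epsilon)^n.$$
Multiply each $S_i$ by a continuous $[0,1]$-valued function that equals $1$ on $[w_n,\infty)$ and vanishes at $x_{n+1}$. The new mappings are single-valued, continuous and quasi-nonexpansive, with unique fixed point $0$. Thus they meet the assumptions of [13]. The first $n$ iterations are unchanged, but now $r(x_{n+1})\ge(1-\epsilon)^n$, which tends to $1$ as $\epsilon\to0$.

## 4. Application to convex minimization problem

Let $F_1,\dots,F_N:H\to\mathbb R$ be convex functions with $(1/\alpha)$-Lipschitz gradients. By the Baillon–Haddad theorem [1], each $\nabla F_j$ is $\alpha$-ism. The set $VI(C,\nabla F_j)$ consists of the minimizers of $F_j$ on $C$. With $f_j=\nabla F_j$, the scheme (1.1) is the common minimization method of [13, Section 4]. Let $E_n^\nabla$ be the worst-case residual over admissible problems of this form.

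**Theorem 4.1.** *Let $N\ge2$.*

(i) *For every $\{\gamma_t\}\subset(0,1)$ and $n\ge1$, we have $E_n^\nabla\gtrsim n^{-1/2}$, already for quadratic functions on $\mathbb R^2$.*

(ii) *Under (1.2) with $a(1-\theta)>1/2$, we have $E_n^\nabla\lesssim\sqrt{N/n}$ for $n\ge N^3$.*

*Proof.* Part (ii) follows from Theorem 3.1.

For (i), take $C=\mathbb R^2$, $S_i=I$ and $g\equiv x_1=(1,0)$. Put $\epsilon=\sqrt{(1-\eta)/(8n)}$ and $e_\pm=(\pm\epsilon,\sqrt{1-\epsilon^2})$. Let $F_1$ and $F_2$ be the two functions $\langle e_\pm,x\rangle^2/(2\alpha)$, and let the other $F_j$ vanish.

A gradient step replaces the coordinate $s=\langle e_\pm,x\rangle$ by $(1-2\eta)s$. It therefore changes $\|x-x_1\|^2$ by
$$-4\eta(1-\eta)s^2\pm4\eta s\epsilon\le\frac{\eta\epsilon^2}{1-\eta}\le\frac1{8n}.$$
The viscosity step does not increase $\|x-x_1\|$. Hence $\|x_{n+1}-x_1\|\le1/2$, and so $\langle e_+-e_-,x_{n+1}\rangle\ge\epsilon$. One of the two residuals $2\eta|\langle e_\pm,x_{n+1}\rangle|$ is therefore at least $\eta\epsilon$. □

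Thus, for fixed $N\ge2$, the best order that the viscosity parameters can give in the minimization problem is also $n^{-1/2}$. The operators in Step 1 are not all gradients, so we do not claim that the rates of Theorem 3.1 for $b\le1/2$ are sharp in this subclass.
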